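# The logic of partial copula tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial copula test examines whether the conditional ranks of two variables, given a set of other variables, are independent. Graphical modeling combines many such hypotheses, so we ask which of them imply which others. For distributions with a positive copula density we give a complete answer: every implication follows from two rules. The first is elementary. The second concerns cycles of arbitrary length, and comes from an inequality between Chatterjee correlations. Every set of hypotheses closed under the two rules is exactly the set of true hypotheses for some distribution. As with conditional independence, no axiom system with a bounded number of premises is complete. In contrast to conditional independence, implication can be decided in polynomial time. We also show that the partial copulas for all nonempty conditioning sets can be prescribed simultaneously.

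## 1 Introduction

Real random variables $Y$ and $Z$ may be called *partially independent* given $X$ if their conditional ranks $F_{Y|X}(Y|X)$ and $F_{Z|X}(Z|X)$ are independent. Bergsma (2011) named the joint distribution of these ranks the partial copula. He observed that, for continuous conditional distributions, conditional independence implies partial independence but not conversely, and he proposed testing the former by means of the latter (see also Song, 2009). His motivation came from graphical models, where one tests many hypotheses and draws further conclusions by rules such as those of Dawid (1979). The present paper determines the rules obeyed by the hypothesis that is actually being tested.

Let $V=\{1,\ldots,p\}$, and let $X_1,\ldots,X_p$ have continuous marginals and a positive copula density. Conditional ranks depend only on the copula, so we may take the marginals to be uniform on $[0,1]$. For $i\notin S\subset V$ put
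$$U_{i|S}=F_{X_i|X_S}(X_i|X_S).$$
For distinct $i,j\notin S$, the *statement* $\langle ij|S\rangle=\langle ji|S\rangle$ asserts that $U_{i|S}$ and $U_{j|S}$ are independent. For empty $S$ this is ordinary independence, written $\langle ij\rangle$. The set of all true statements is the *pattern* of the distribution. It records where the population values of the consistent statistics $\Delta$, $\kappa$ and $\tau^*$ considered by Bergsma vanish.

The two rules are as follows. In each, the indices are distinct.

**R1.** If $\langle ik\rangle$ and $\langle jk\rangle$ hold, then $\langle ij\rangle$ and $\langle ij|k\rangle$ are equivalent.

**R2.** Let $n\ge2$ and write $j_{n+1}=j_1$. If $\langle j_mj_{m+1}\rangle$ and $\langle ij_m|j_{m+1}\rangle$ hold for $m=1,\ldots,n$, then $\langle ij_1\rangle$ holds.

Our main result is that there are no others. Section 2 states it, proves that the rules are valid, and draws some consequences. Section 3 proves completeness. Section 4 turns from the question of which partial copulas equal the independence copula to the question of which values they can take. Open problems are listed in Section 5.

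Earlier work on the partial copula has mostly concerned a single conditioning set. Its properties were studied by Gijbels, Omelka and Veraverbeke (2015), Spanhel and Kurz (2016) and Justus and Vieira (2026), and its use in testing by Petersen and Hansen (2021). Closest to our question is the literature on vines. Bedford and Cooke (2002) showed that the $\binom p2$ conditional copulas on a vine can be chosen freely. Spanhel and Kurz (2019) showed that, for their recursively defined partial vine copulas, partial and conditional independence do not imply one another. We are not aware of an earlier study of the implications among partial independence statements.

For other notions of independence the question has a long history. Marginal independence has a finite axiomatization (Geiger, Paz & Pearl, 1991). Conditional independence has none (Studený, 1992), and for discrete variables its implication problem is undecidable (Kühne & Yashfe, 2022; Li, 2023). Vanishing partial correlation, the model for the partial copula approach, also has no finite axiomatization (Sullivant, 2009), and its implication problem is as hard as the existential theory of the reals (Boege, 2022). Summing around a cycle, as in our proof of R2, is Studený's idea; we use quantile loss where he used entropy. Our constructions use additive secret sharing, and they store information in the less significant digits of a variable, as do Shah and Peters (2020).

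## 2 Rules for partial independence

Call a set of statements *closed* if it satisfies R1 and R2.

**Theorem 1.** *A set of statements is the pattern of a distribution with a positive copula density if and only if it is closed. In that case, for any $\eta>0$, the density can be chosen between $1-\eta$ and $1+\eta$.*

### 2.1 Validity of the rules

Under the premises of R1 we have $U_{i|k}=X_i$ and $U_{j|k}=X_j$, which proves the rule. For R2 we use the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021),
$$\xi_{i|k}=6\int_0^1E\big[F_{X_i|X_k}(u|X_k)^2\big]\,du-2 .$$
The following lemma says that a control variable independent of $X_j$ can conceal a dependence of $X_i$ on $X_j$ only if it is a strictly better predictor of $X_i$.

**Lemma 1.** *If $\langle jk\rangle$ and $\langle ij|k\rangle$ hold, then $\xi_{i|j}\le\xi_{i|k}$. Equality implies $\langle ij\rangle$.*

**Proof:** Let $Q_j(t)$ and $Q_k(t)$ be the conditional $t$-quantiles of $X_i$ given $X_j$ and given $X_k$. The quantile loss is $\ell_t(x,q)=\int_x^q(I(x\le u)-t)\,du$. With $F(u)=F_{X_i|X_k}(u|X_k)$,
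$$E[\ell_t(X_i,Q_k(t))\mid X_k]=\int_0^1\big\{(1-t)F(u)I(F(u)<t)+t(1-F(u))I(F(u)\ge t)\big\}\,du .$$
The integral of this over $t$ is $\frac12\int F(1-F)\,du$. Hence
$$\int_0^1E\,\ell_t(X_i,Q_k(t))\,dt=\frac{1-\xi_{i|k}}{12},\tag{1}$$
and likewise for $j$. We use the elementary identity of Knight (1998),
$$\ell_t(x,q')-\ell_t(x,q)=(q'-q)\big(I(x\le q)-t\big)+|x-q'|\,I(q\wedge q'<x\le q\vee q'),$$
with $x=X_i$, $q=Q_k(t)$ and $q'=Q_j(t)$.

Almost surely $I(X_i\le Q_k(t))=I(U_{i|k}\le t)$. This indicator has mean $t$ and is independent of $X_k$. It is also independent of $X_j$, since $X_j=U_{j|k}$ and $\langle ij|k\rangle$ holds. The first term on the right therefore has mean zero, and (1) gives
$$\xi_{i|k}-\xi_{i|j}=12\int_0^1E\big[\,|X_i-Q_j|\,I(Q_j\wedge Q_k<X_i\le Q_j\vee Q_k)\big]\,dt\ \ge0 .\tag{2}$$

Suppose equality holds. Since $X_i$ has a positive density given $(X_j,X_k)$, we get $Q_j(t)=Q_k(t)$ almost surely, for almost all $t$. The two sides are independent, so both are constant. Thus the law of $X_i$ given $X_j$ does not depend on $X_j$. $\Box$

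Under the premises of R2, the lemma gives $\xi_{i|j_1}\le\cdots\le\xi_{i|j_n}\le\xi_{i|j_1}$. Equality holds throughout, and $\langle ij_1\rangle$ follows.

### 2.2 Consequences

**Corollary 1.** *For distributions with a positive copula density, the following hold.*

*(a) A set $\Sigma$ of statements implies a statement if and only if that statement can be derived from $\Sigma$ by R1 and R2. This can be decided in time polynomial in $p$ and $|\Sigma|$.*

*(b) Every set of statements with nonempty conditioning sets is a pattern. A pattern remains a pattern when statements with $|S|\ge2$ are added or removed at will.*

*(c) No system of rules with a bounded number of premises characterizes the patterns for all $p$, even if disjunctive conclusions are allowed.*

**Proof:** (a) The statements derivable from $\Sigma$ form a closed set, hence a pattern. Only the $O(p^3)$ statements with $|S|\le1$ occur in the rules. Applying R2 amounts to finding, for each $i$, a directed cycle in the graph with an arc $j\to k$ whenever $\langle jk\rangle$ and $\langle ij|k\rangle$ have been derived.

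(b) Both rules have marginal premises, and neither mentions a statement with $|S|\ge2$.

(c) For $n\ge4$ let $\Sigma_n$ consist of the $2n$ premises of R2. It is not a pattern. No instance of R1 has its premises in $\Sigma_n$, and the only cycle uses all of $\Sigma_n$, so every proper subset is a pattern. If a valid rule has fewer than $2n$ premises, all in $\Sigma_n$, then these premises form a pattern and so include one of its conclusions. Thus $\Sigma_n$ satisfies every such rule. $\Box$

For example, all pairs of variables can be dependent while every partial copula with a nonempty conditioning set is the independence copula. With conditional independence in place of partial independence, positivity would force mutual independence. At the other extreme, any one statement with $|S|\ge2$ can be the only false one.

### 2.3 An illustration

Let $X_3$ be uniform on $(0,2\pi)$. Let $Z$ be the sum of a standard normal variable and a uniform variable on $(0,2\pi)$, and let $Z'$ be standard normal, all these being independent. Put
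$$X_1=X_3+Z,\qquad X_2=\cos X_1+Z' .$$
Modulo $2\pi$, the variable $X_1$ is uniform given $X_3$, and also given $Z$. So $X_2$ is independent of $X_3$, and also of $Z$. Since $U_{1|3}$ is a function of $Z$, both $\langle23\rangle$ and $\langle12|3\rangle$ hold. Yet $X_1$ and $X_2$ are dependent, so the contraction rule for conditional independence fails.

The mechanism is that conditional ranks are unaffected by a known translation, and averaging over the translation erases a periodic dependence. The translation is itself a dependence, here between $X_1$ and $X_3$, which may have to be concealed from other tests. The construction below continues this process indefinitely, and R2 is the condition that allows it to do so.

## 3 A distribution with a given pattern

Fix a closed set $M$. Let $G$ be the graph on $V$ in which $i$ and $j$ are adjacent when $\langle ij\rangle\notin M$. Let $\mathcal N$ consist of the statements $\langle ij|S\rangle\notin M$ for which either $|S|\ge2$, or $S=\{k\}$ with $k$ adjacent to $i$ or $j$. For each of them we fix which member of the pair is called $i$, in such a way that $k$ is adjacent to $i$ when $S=\{k\}$.

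### 3.1 Links and keys

The dependence will be carried by countably many *links*. A link $r$ has a set $P(r)\subset V$ of at least two *participants*, one of which is its *head*. Different links may have the same participants. The *initial links* are these:

- For each edge of $G$, a link whose participants are its two ends, with either end as head.
- For each $\sigma=\langle ij|S\rangle\in\mathcal N$, a link $r_\sigma$ with participants $S\cup\{i\}$ and head $i$.
- For each such $\sigma$ and each $R$ with $S\subsetneq R\subset V\setminus\{i,j\}$, a link with participants $R\cup\{i\}$ and head $i$. These links form the set $K(\sigma)$ of *keys* of $\sigma$.

Each link $r$ is now given a finite set $K(r)$ of keys. This set is empty if $|P(r)|\ge3$. If $r$ has head $a$ and just one other participant $b$, then for each $\langle ab|R\rangle\in M$ we create a new link and put it in $K(r)$:

- If $|R|\ge2$, or $R=\{k\}$ with $k$ adjacent to $b$, the new link has participants $R\cup\{b\}$ and head $b$.
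- If $R=\{k\}$ with $k$ not adjacent to $b$, it has participants $\{k,a\}$ and head $a$. We call it an *inner key*.

The new links are treated in the same way, and so on.

Every link with two participants lies on an edge of $G$. This is immediate except for inner keys. There, if $k$ were adjacent to neither $a$ nor $b$, then R1 would give $\langle ab\rangle\in M$, whereas $ab$ is an edge by induction. In particular, $R$ is never empty above. Note also that no link is a key more than once, and that no $r_\sigma$ is a key.

**Lemma 2.** *Only finitely many links can be reached from a given link by passing repeatedly to inner keys.*

**Proof:** Along a chain of inner keys the head $a$ stays the same. The other participants $b_1,b_2,\ldots$ are adjacent to $a$, and $M$ contains $\langle b_mb_{m+1}\rangle$ and $\langle ab_m|b_{m+1}\rangle$. If some $b_m$ recurred, R2 would give $\langle ab\rangle\in M$ for some $b$ in the chain, a contradiction. So chains have length less than $p$, and each link has finitely many keys. $\Box$

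### 3.2 The density

Variable $a$ is represented by an infinite sequence $W_a$ with the following entries:

- a bit $s_{r,a}$ for each link $r$ with $a\in P(r)$;
- an integer $y_r$ for each link $r$ with head $a$;
- a bit $e_{\sigma,a}$ for each $\sigma=\langle ij|S\rangle\in\mathcal N$ with $a\in\{i,j\}$;
- infinitely many dummy integers.

The *front links* of $a$ are the initial links with head $a$, together with all links reached from them through inner keys. The *front* of $W_a$ consists of the bits $e_{\sigma,a}$ and the entries $s_{r,a},y_r$ of the front links. It is finite by Lemma 2. We list the front first and then the other entries, subject to one requirement:
$$y_r\text{ comes after }s_{r,a},\text{ and after }y_q\text{ for every inner key }q\text{ of }r.\tag{3}$$
This is possible because, by Lemma 2, each entry has only finitely many direct or indirect required predecessors. Sequences are compared lexicographically.

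For each link choose $\delta_r>0$, with $\sum_r\delta_r$ small. Define probability functions on $\mathbb Z$ by
$$\varphi_r(z)\propto e^{-\delta_r|z+1/2|},\qquad \bar\varphi_r(y)=\tfrac12\{\varphi_r(y)+\varphi_r(y-1)\}.$$
Under the *reference law* all entries are independent, the bits are fair, $y_r$ has law $\bar\varphi_r$, and the dummies have a fixed law with support $\mathbb Z$.

The reference distribution function of $W_a$ is strictly increasing, since infinitely many entries range over all of $\mathbb Z$. It transforms $W_a$ into a uniform variable $X_a$. We can therefore compute conditional ranks directly from the $W_a$. A density with respect to the reference law that preserves its marginals is then a copula density for $X$.

For a link $r$ put
$$\theta_r=\Big(\sum_{a\in P(r)}s_{r,a}+\sum_{q\in K(r)}y_q\Big)\bmod2,\qquad z_r=y_r-\theta_r,$$
$$w_r=\frac{\varphi_r(z_r)}{\bar\varphi_r(y_r)}=1-(-1)^{\theta_r}\operatorname{sign}(y_r)\tanh(\delta_r/2).\tag{4}$$
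For $\sigma=\langle ij|S\rangle\in\mathcal N$ put $P(\sigma)=S\cup\{i,j\}$ and
$$\theta_\sigma=\Big(e_{\sigma,i}+e_{\sigma,j}+\sum_{q\in K(\sigma)}y_q\Big)\bmod 2,\qquad w_\sigma=1+\varepsilon_\sigma(-1)^{\theta_{r_\sigma}+\theta_\sigma}I(y_{r_\sigma}=0).\tag{5}$$
The small numbers $\varepsilon_\sigma$ will be chosen in Section 3.4. Each of the *factors* $w_r,w_\sigma$ depends only on the sequences of its participants. Their product $f$ converges uniformly. It lies between $1-\eta$ and $1+\eta$ if $\sum\delta_r+\sum|\varepsilon_\sigma|$ is small enough.

**Lemma 3.** *The function $f$ is a probability density with respect to the reference law. For $A\subset V$, the density of $W_A$ is the product of the factors whose participants all lie in $A$.*

**Proof:** If $\sigma=\langle ij|S\rangle$ has $i$ or $j$ outside $A$, average over the corresponding bit $e_{\sigma,\cdot}$. This bit occurs in no other factor, and $w_\sigma$ is replaced by 1.

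Next, if a link $r$ has a participant $a\notin A$, average over $s_{r,a}$. This bit occurs only in $w_r$ and, if $r=r_\sigma$, in $w_\sigma$. Since $w_r=1$ when $y_r=0$, both $w_r-1$ and $w_{r_\sigma}w_\sigma-1$ change sign when the bit is flipped. So these factors are also replaced by 1.

The averages use different bits, and by uniform convergence they can all be carried out. They remove exactly the factors with a participant outside $A$. Taking $A$ empty shows that $f$ has integral 1. $\Box$

In particular, $f$ preserves the marginal law of each $W_a$.

### 3.3 The statements in $M$ are true

Let $\langle ab|R\rangle\in M$. If $R$ is empty, then $ab$ is not an edge and no factor has its participants in $\{a,b\}$. Lemma 3 gives independence.

Suppose $R$ is nonempty, and consider the factors in the density of $(W_a,W_b,W_R)$. Call such a factor *joining* if both $a$ and $b$ participate in it. We assign a bit of $W_R$ to each joining factor, as follows.

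1. If the factor is $w_r$ and $r$ has a participant $k\in R$, take $s_{r,k}$.
2. If it is $w_r$ with $P(r)=\{a,b\}$, let $q$ be the key of $r$ created for $\langle ab|R\rangle$. Take $s_{q,k}$ for some $k\in R$.
3. If it is $w_\sigma$, where $\sigma=\langle ij|S\rangle$ has $i$ or $j$ in $R$, take the corresponding bit $e_{\sigma,\cdot}$.
4. Otherwise it is $w_\sigma$ with $\{i,j\}=\{a,b\}$, and $S\subsetneq R$ because $\sigma\notin M$. Let $q\in K(\sigma)$ have participants $R\cup\{i\}$. Take $s_{q,k}$ for some $k\in R$.

Let $H$ be the collection of assigned bits, and let $W_R^0$ consist of the other entries of $W_R$. Call the keys $q$ in cases 2 and 4 *selected*. A selected key has participants $R\cup\{a\}$ and head $a$, or participants $R\cup\{b\}$ and head $b$. It is therefore not joining, and none of its own keys is selected.

Form $\widetilde W_a$ and $\widetilde W_b$ by replacing $y_q$ with $z_q$ for every selected $q$. If $q$ has head $a$, then by (3) the translation $\theta_q$ is determined by $W_R$ and the entries of $W_a$ preceding $y_q$. So for fixed $W_R$ the map $W_a\mapsto\widetilde W_a$ is strictly increasing. Hence $U_{a|R}$ is the conditional rank of $\widetilde W_a$ given $W_R$. The same holds for $b$.

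We now find the joint density after this substitution. For selected $q$, no $\theta_q$ involves the entry $y_{q'}$ of a selected key $q'$. By (4), under the reference law multiplied by the selected factors $w_q$, the $z_q$ are therefore independent with laws $\varphi_q$, and independent of all other entries. With respect to this new product law, the density of $(\widetilde W_a,\widetilde W_b,W_R^0,H)$ is the product of the remaining factors.

The bits of $H$ and the selected entries $y_q$ occur only in selected or joining factors. So the density has the form
$$g(\widetilde W_a,W_R^0)\;g'(\widetilde W_b,W_R^0)\prod_{\text{joining}}w .\tag{6}$$
In the new coordinates, flipping the bit assigned to a joining factor $w$ changes the sign of $w-1$. In cases 2 and 4 this is because it changes the parity of $y_q=z_q+\theta_q$.

A joining factor $w_r$ involves no bit of $H$ but its own. A joining factor $w_\sigma$ involves its own bit and possibly that of $w_{r_\sigma}$. Average (6) first over the bits assigned to the $w_\sigma$, and then over the rest of $H$. All joining factors disappear, so
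$$\widetilde W_a\text{ and }\widetilde W_b\text{ are conditionally independent given }W_R^0.\tag{7}$$

By Lemma 3, the density of $(W_a,W_R)$ contains no joining factor. After the same substitution it does not involve $H$. Thus $H$ is independent of $(\widetilde W_a,W_R^0)$, and $U_{a|R}$ is the conditional rank of $\widetilde W_a$ given $W_R^0$ alone. The same holds for $b$. By (7), $U_{a|R}$ and $U_{b|R}$ are independent and uniform given $W_R^0$. Hence they are independent.

### 3.4 The other statements are false

If $\langle ij\rangle\notin M$, some link $r$ has participants $\{i,j\}$. Averaging the density of $(W_i,W_j)$ over the bits of all other links gives $w_r$, which is not constant. So $\langle ij\rangle$ is false.

If $\langle ij|k\rangle$ lies in neither $M$ nor $\mathcal N$, then $\langle ik\rangle$ and $\langle jk\rangle$ are in $M$, and $\langle ij\rangle\notin M$ because $M$ is closed. By what has just been shown and the validity of R1, $\langle ij|k\rangle$ is false.

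It remains to choose $\varepsilon=(\varepsilon_\sigma)$ so that each $\sigma=\langle ij|S\rangle\in\mathcal N$ is false. First let $\varepsilon=0$, and let $a$ be $i$ or $j$. To find the law of the front of $W_a$ given $W_S$, average over the bits $s_{r,a}$ outside the front. Among the factors in which $a$ participates, this leaves those of the front links $r$ with $P(r)\subset S\cup\{a\}$. Replace $y_r$ by $z_r$ for these links. By (3) this is an increasing bijection of the front. By (4) the modified front has a product law that does not depend on $W_S$.

Each value of the modified front therefore corresponds to a fixed interval of values of $U_{a|S}$, and these intervals have total length 1. The entries $y_q$ with $q\in K(\sigma)$ have not been replaced, since $P(q)\not\subset S\cup\{i\}$. Consequently there are bounded, almost everywhere continuous functions $\alpha$ and $\beta$ on $[0,1]$ such that, almost surely for $\varepsilon=0$,
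$$\alpha(U_{i|S})=(-1)^{e_{\sigma,i}+\sum_{q\in K(\sigma)}y_q}\,I(z_{r_\sigma}=0),\qquad \beta(U_{j|S})=(-1)^{e_{\sigma,j}}.$$
Clearly $\int_0^1\beta=0$.

For general $\varepsilon$ put
$$D_\sigma(\varepsilon)=E_\varepsilon\big[\alpha(U_{i|S})\beta(U_{j|S})\big],$$
with the ranks computed under $\varepsilon$. If $\sigma$ is true, then $D_\sigma(\varepsilon)=0$. By Lemma 3 the two ranks, as functions of $W$, do not depend on $\varepsilon_\sigma$. So $D_\sigma$ is affine in $\varepsilon_\sigma$. By (5), its slope at $\varepsilon=0$ is
$$E_0\big[(-1)^{\theta_{r_\sigma}}I(z_{r_\sigma}=0,\ y_{r_\sigma}=0)\big]=\Pr\nolimits_0(y_{r_\sigma}=0,\ \theta_{r_\sigma}=0)>0 .$$

As $\varepsilon\to0$, the densities and the ranks converge uniformly. By dominated convergence, the slope is positive throughout a small cube around 0. By Fubini's theorem, the zeros of $D_\sigma$ in that cube form a null set. Since $\mathcal N$ is finite, almost every sufficiently small $\varepsilon$ makes all statements in $\mathcal N$ false. This completes the proof of Theorem 1. $\Box$

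## 4 Prescribing the partial copulas

Partial correlations of higher order are determined by those of lower order through Yule's recursion. The next result shows that partial copulas for different nonempty conditioning sets obey no such relation. To allow for the compatibility of pairs within one conditioning set, we prescribe the joint law of all the ranks given that set.

**Theorem 2.** *For every $S\subset V$ with $1\le|S|\le p-2$, let $c_S$ be a continuous, strictly positive copula density on the closed cube $[0,1]^{V\setminus S}$. There is an absolutely continuous random vector $X$ such that, for every such $S$, the vector $(U_{a|S})_{a\notin S}$ has density $c_S$.*

**Proof:** Call a family $(c_S)$ *attainable* if such an $X$ exists. Countable mixtures of attainable families are attainable. Indeed, if the $m$th distribution is placed in the cube $(m,m+1)^p$, then any one variable reveals $m$.

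We first approximate step densities. Let $N$ be a power of 2. For each $S$, let $b_S$ be a copula density that is constant and rational on each grid cell of side $1/N$. Independently for each $S$, make the following construction.

Let $(Y_a)_{a\notin S}$, with entries in $\{0,\ldots,N-1\}$, be the cell of a draw from $b_S$. Write it as a function of a variable $\zeta$ that is uniform on a finite set. Take $L>N$, and for $a\notin S$ and $k\in S$ take independent uniform variables $\pi_{a,k}$ on $\{0,\ldots,L-1\}$. Put
$$\omega_S=(\zeta,\pi),\qquad T_a=\Big(Y_a+\sum_{k\in S}\pi_{a,k}\Big)\bmod L .$$
For $a\notin S$, *block* $S$ of variable $a$ has the two entries $T_a,\omega_S$. For $k\in S$, it has the single entry $(\pi_{a,k})_{a\notin S}$. The possible values of every entry other than $T_a$ are put in a uniformly random order, independently for each variable and block. These orders serve as a mixture index, so they are known under every conditioning.

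Variable $a$ lists its blocks in a common order of nondecreasing $|S|$, followed by an independent uniform variable on $[0,1]$. Ordered lexicographically, these lists define an absolutely continuous vector $X$.

Now condition on $X_R$, where $1\le|R|\le p-2$. Different blocks remain independent. If $R\not\subset S$, then $X_R$ determines $\omega_S$, so block $S$ has no effect on the ranks. This covers every block preceding block $R$.

In the other blocks, each entry is uniform on some finite set, given $X_R$ and the earlier entries of the same variable. Suppose that set has $m$ elements and the entry is in position $J\in\{0,\ldots,m-1\}$. The conditional rank of the list from that entry onward is then $(J+U')/m$, where $U'$ is the conditional rank of the rest of the list.

We work backward from the final uniform variables. For the randomly ordered entries, the positions $J$ of the different variables are independent and uniform given $\omega_S$. If $R\subsetneq S$, the $T_a$ are independent and uniform given $X_R$. In both cases the vector of ranks stays uniform on the cube. So on reaching the entries $T_a$ of block $R$, we have a uniform vector $U'$ independent of $\omega_R$.

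In block $R$, each $T_a$ is a known cyclic shift of $Y_a$. Its position equals $Y_a$ unless the shift exceeds $L-N$, which has probability less than $N/L$. We have thus attained a family of densities $d_R$, constant on the grid cells, with
$$d_R\le b_R+pN^{p+1}/L .\tag{8}$$

Finally, let $\mathcal C$ be the class of families of copula densities that are bounded away from zero and are uniform limits of dyadic step functions. It contains the given family. For $c\in\mathcal C$, take cell averages on a fine grid and perturb them to rational values, keeping the marginals uniform. This gives $b_S\le\frac54c_S$ for all $S$. By (8), for large $L$ there is an attainable step family $d$ with $d_S\le\frac32c_S$.

Then $c=\frac12d+\frac12c'$, where $c'=2c-d$ again belongs to $\mathcal C$. Repeating the argument gives $c=\sum_{m\ge1}2^{-m}d^{(m)}$, since the remainder after $m$ steps has mass $2^{-m}$. This is a countable mixture of attainable families. $\Box$

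## 5 Remarks

The results concern the hypotheses themselves, and they do not affect the validity of a single partial copula test. They show that combining several such tests by the usual rules of conditional independence needs a further assumption, for instance that partial and conditional independence coincide for the distribution at hand. Positivity of the density and closeness to independence are not enough.

Two questions remain. Firstly, R2 needs positivity. Let $u$ and $v$ be independent fair bits, and obtain $X_1,X_2,X_3$ by adding independent uniform variables on $[0,1]$ to
$$2\big((u+v)\bmod2\big)+u,\qquad u,\qquad v .$$
Then $\langle23\rangle$, $\langle12|3\rangle$ and $\langle13|2\rangle$ hold, but $\langle12\rangle$ does not. If we assume only continuous conditional distributions, (2) still holds, and equality in it gives $U_{i|j}=U_{i|k}$. The premises of R2 then imply the reversed statements $\langle ij_{m+1}|j_m\rangle$, so Corollary 1(c) remains true. We do not have a complete system of rules for this larger class.

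Secondly, the densities in Section 3 are discontinuous, and those in Section 4 have zeros. We do not know whether smooth positive densities obey rules beyond R1 and R2.
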